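# Asymptotically tight tradeoffs between the order of an energy function and the number of hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that the order of an energy function can be lowered by adding hidden variables. We determine the rate of this exchange when real weights and fan-out are unrestricted.

Let $2\le k\le n/2$, and let $h_0$ be the least number of hidden variables that gives a $k$-order network with $n$ visible variables at least $2^n$ weights. As $h_0\to\infty$, $(1+o(1))h_0$ hidden variables are necessary and sufficient to obtain every real function of the visible variables by minimizing over the hidden ones. If also $k/\log n\to\infty$, the same holds for describing every satisfiable Well Formed Formula (WFF).

With $h$ hidden variables, $3\le h\le n$, the least order that serves all real functions is $n/2-z_h\sqrt n/2+O(h)$, where a standard normal variable exceeds $z_h$ with probability $2^{-h}$. Up to the error term this is a sharp threshold: below it, almost no function can lose even one order while keeping its values.

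## Contents

1. Introduction
2. Energy functions and parameter counts
3. The number of hidden variables needed for a given order
4. The order reached with few hidden variables
5. Lowering the order by one
6. Summary and conclusions

A. Proofs

## 1. Introduction

A high order connectionist network minimizes a polynomial in binary variables, whose degree is called its order. Pinkas [1] proved that every satisfiable WFF on $n$ variables is described by an $n$-order network without hidden units, and also by a quadratic network with hidden units. He pointed out the tradeoff between these extremes. His conversion spends one hidden variable per term. It may therefore use $\binom n{k+1}$ variables to pass from order $k+1$ to order $k$, and $\sum_{i>k}\binom ni$ to pass from order $n$ to order $k$.

Later work has concentrated on the quadratic end. Anthony, Boros, Crama and Gruber [2] showed that $\Theta(2^{n/2})$ hidden variables are necessary and sufficient there, if all values of the function are to be kept. Sharper results are known for special functions [3], for pair substitutions in cubic functions [4], and for functions of four variables [5]. Intermediate orders have been reached by partial use of Rosenberg's substitution [6], [7]. The closest work on high orders that we know is by Montúfar [8], who writes every distribution on $n$ bits as a mixture of about $2^{n-k-1}$ distributions of order $k$. We know of no earlier matching bounds for orders that grow with $n$.

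This report gives such bounds. Its findings are the following.

1. For real functions, counting the weights gives the asymptotically correct number of hidden variables at every order $2\le k\le n/2$. For WFFs this holds when $k/\log n\to\infty$. At orders proportional to $n$, both counts are correct up to a logarithmic additive term. For example, $n+O(\log n)$ hidden variables are necessary and sufficient at order $\kappa n$, where $\kappa=0.2200\ldots$

2. One hidden variable cannot bring the worst-case order below $n/2$, but two can when $n$ is large. With $2\le h\le n$ hidden variables the best order is $n/2-\Theta(\sqrt{nh})$. For real functions and each fixed $h\ge3$ we find it up to an additive constant.

3. If values are to be kept and $\sqrt n\ll n/2-k\ll n$, then passing from order $k+1$ to order $k$ costs asymptotically as many hidden variables as passing from order $n$ to order $k$.

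Section 2 gives the definitions and the tools, with their sources. Sections 3, 4 and 5 prove the three findings in turn. The longer proofs are in the appendix.

## 2. Energy functions and parameter counts

### 2.1. Representing functions and describing WFFs

A $k$-order energy function is a real polynomial of degree at most $k$ in variables with values in $\{0,1\}$. On $N$ variables it has
$$D(N,k)=\sum_{i=0}^k\binom Ni$$
weights. We put $D(N,k)=0$ for $k<0$. The number of ones in $x$ is $|x|$, and $\log$ is to base 2. "Almost no" member of a linear space means a set of Lebesgue measure zero.

**DEFINITION 2.1** REPRESENTATION AND DESCRIPTION

Let $E(x,y)$ have visible variables $x\in\{0,1\}^n$ and hidden variables $y\in\{0,1\}^h$.

- $E$ *represents* $f:\{0,1\}^n\to\mathbb R$ if $f(x)=\min_yE(x,y)$ for all $x$.
- $E$ *describes* a WFF if the visible parts of its global minimizers are exactly the models of the WFF.

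The second notion is that of [1]. The conversions between orders in Section 3 of [1] satisfy the first.

**DEFINITION 2.2** THE TRADEOFF FUNCTIONS

- $h_E(n,k)$ is the least $h$ such that every real function of $n$ bits is represented at order $k$ with $h$ hidden variables.
- $h_W(n,k)$ is the least $h$ such that every satisfiable WFF on $n$ variables is described at order $k$ with $h$ hidden variables.
- $k_E(n,h)$ and $k_W(n,h)$ are the corresponding least orders for a given $h$.
- The *parameter count* $h_0(n,k)$ is the least $h\ge0$ with $D(n+h,k)\ge2^n$.

To describe a satisfiable WFF it suffices to represent the function that is 0 on its models and 1 elsewhere. Hence $h_W\le h_E$ and $k_W\le k_E$.

### 2.2. Two lower bounds

The first is the dimension argument of [2].

**LEMMA 2.1** *Let $U$ be a linear space of functions of $n$ bits. Suppose that the members of $U$ represented at order $k$ with $h$ hidden variables do not have measure zero. Then there is a single map $\gamma:\{0,1\}^n\to\{0,1\}^h$ such that every $f\in U$ equals $E(x,\gamma(x))$ for some $k$-order $E$. In particular, $h_E\ge h_0$.*

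**Proof:** For each $\gamma$, the functions $E(x,\gamma(x))$ form a linear space of dimension at most $D(n+h,k)$. Every represented function lies in one of these finitely many spaces. They cannot all meet $U$ in proper subspaces. □

There are only finitely many inequivalent WFFs, so they need a different argument.

**LEMMA 2.2** *If every satisfiable WFF on $n$ variables is described at order $k$ with $h$ hidden variables, then*
$$D(n+h,k)\ge \frac{2^n}{\min\{n,\,3(h+2)\}}.$$

**Proof:** In Appendix A.1. □

### 2.3. Free sets and enforced sets

**DEFINITION 2.3** RANK, FREE SETS AND ENFORCED SETS

For $A\subseteq\{0,1\}^N$, let $r_k(A)$ be the dimension of the space of restrictions of $k$-order functions to $A$. It is zero for $k<0$.

- $A$ is *$k$-free* if $r_k(A)=|A|$, that is, if $k$-order functions take arbitrary values on $A$.
- $A$ is *$k$-enforced* if it is the zero set of a nonnegative $k$-order function, called its *penalty*.

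Sets with both properties are the $S$-sets of [8], and the idea of covering the cube by them comes from that paper.

**LEMMA 2.3**

*(a) If $A\subseteq\{0,1\}^{n+h}$ is $k$-free and $k$-enforced, and projects onto $\{0,1\}^n$, then $h_E(n,k)\le h$.*

*(b) If $\{0,1\}^n$ is covered by $2^h$ sets, each $d$-free and $d$-enforced, then $k_E(n,h)\le d+h$.*

**Proof:** (a) Choose a $k$-order $p$ with $p(x,y)=f(x)$ on $A$, and let $P$ be the penalty of $A$. Then $p+\Lambda P$ represents $f$ for large $\Lambda$.

(b) Index the sets as $A_c$ with $c\in\{0,1\}^h$. The indicator of $y=c$ has order $h$. So $\bigcup_c A_c\times\{c\}$ is $(d+h)$-free and $(d+h)$-enforced, and (a) applies. □

**EXAMPLE 2.1** The ball $\{|x|\le\rho\}$ is $\rho$-free, because its monomials of degree at most $\rho$ have a triangular evaluation matrix with unit diagonal. It is $(\rho+1)$-enforced, with penalty $\binom{|x|}{\rho+1}$. Two opposite balls of radius $\lfloor n/2\rfloor$ cover the cube, so $k_E(n,1)\le n/2+2$.

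Conversely, let $E(x,y)$ describe $x_1\vee\dots\vee x_n$ with one hidden variable and minimum zero. Then $E(x,0)E(x,1)$ is a nonzero multiple of $\prod_i(1-x_i)$. So $k_W(n,1)\ge n/2$. This product argument is from [3].

To find better free sets than balls, note that $r_k$ is the rank function of a matroid whose independent sets are the $k$-free sets. The next lemma bounds this rank. For the whole cube, see Keevash and Sudakov [9] and Nie and Wang [10]; their kind of inequality extends to balls.

**LEMMA 2.4** *Let $j\le\rho\le m$ with $\rho\ge0$, and let $B$ lie in a ball of radius $\rho$ in $\{0,1\}^m$. Then*
$$r_j(B)\ge |B|\,\frac{D(m,j)}{D(m,\rho)}.$$

**Proof:** In Appendix A.2. □

**LEMMA 2.5**

*(a) If $j\le m$ and $D(m+g,j)\ge2^m$, then some map $\gamma:\{0,1\}^m\to\{0,1\}^g$ has a $j$-free graph.*

*(b) If $j_1,\dots,j_t\le\rho$ and $\sum_iD(m,j_i)\ge D(m,\rho)$, then a ball of radius $\rho$ in $\{0,1\}^m$ can be partitioned into $t$ possibly empty sets, the $i$-th of which is $j_i$-free.*

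**Proof:** (a) Rado's theorem [11] says that a finite family of sets in a matroid has an independent transversal if the union of any $s$ of them has rank at least $s$. Apply it to the sets $\{x\}\times\{0,1\}^g$. By Lemma 2.4 for the whole cube, a union of $s$ of them has rank at least $s2^gD(m+g,j)/2^{m+g}\ge s$.

(b) By the matroid partition theorem [12], the partition exists if $\sum_ir_{j_i}(B)\ge|B|$ for every subset $B$ of the ball. Lemma 2.4 gives this. □

By part (a), freeness can be had exactly at the parameter count. However, the matroid theorems give no control over the shape of the free sets. The main task below is to enforce them without raising the order.

## 3. The number of hidden variables needed for a given order

### 3.1. A construction for low orders

**THEOREM 3.1** *For $2\le k\le n$ we have $h_E(n,k)\le h_0(n,k)+n^{O(1)}$, with an absolute exponent.*

**Proof:** Put $R=n+h_0+k$, so that $R\le2^n+k$. Vandermonde's identity gives $\binom Rk\ge D(n+h_0,k)\ge2^n$. Read $x$ as an integer, and write it uniquely as
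$$x=\sum_{i=1}^k\binom{a_i}{i},\qquad 0\le a_1<\dots<a_k<R.$$
The $a_i$ can be found greedily by binary search. Hence a NAND circuit of size $n^{O(1)}$ computes the binary digits of the power sums $\pi_t=\sum_ia_i^t$ for $0\le t\le k$, where $0^0=1$.

Give each gate a hidden variable. Rosenberg's quadratic penalty [6]
$$uv-2(u+v)c+3c\tag{1}$$
is zero when $c=uv$ and positive otherwise. With $c$ replaced by $1-c$, it enforces a NAND gate.

Add hidden variables $y_0,\dots,y_{R-1}$ and the penalty
$$\sum_{t=0}^k\Big(\sum_{a=0}^{R-1}a^ty_a-\pi_t\Big)^2.$$
This is quadratic, since each $\pi_t$ is linear in the output gates. By Newton's identities, it forces $y$ to be the indicator of $\{a_1,\dots,a_k\}$.

The sum of all the penalties has exactly one zero over each $x$. The monomial $y_{a_1}\cdots y_{a_k}$ is 1 at that zero and 0 at the others. So the zero set is $k$-free, and Lemma 2.3(a) applies. □

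### 3.2. A construction for high orders

At high orders the circuit would cost far more than $h_0$. Instead we apply Lemma 2.5(a) to short blocks. The orders needed for interpolation add over the blocks, but the orders of the penalties do not.

**THEOREM 3.2** *Let $b,m,j\ge1$ and $g\ge0$ be integers with*
$$bm\ge n,\qquad j\le m\le k-1,\qquad bj\le k,\qquad D(m+g,j)\ge2^m.$$
*Then $h_E(n,k)\le bg$.*

**Proof:** We may assume $n=bm$, by adding dummy visible variables and later setting them to zero. Let $G$ be the graph given by Lemma 2.5(a), and put $A=G^b$.

On $A$, the indicator of a point is a product of $b$ functions of order $j$. So $A$ is $k$-free.

On one block $x'$ of visible variables, each coordinate $\gamma_i$ of $\gamma$ has order at most $m$. The penalty $y_i+\gamma_i(x')-2y_i\gamma_i(x')$ enforces $y_i=\gamma_i(x')$ and has order at most $m+1\le k$. The sum of these penalties enforces $A$. Apply Lemma 2.3(a). □

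**EXAMPLE 3.1** We have $D(23,3)=2^{11}$. Taking four blocks, every function of 44 bits is represented at order 12 with 48 hidden variables. The parameter count is 28. The term-by-term conversion may use more than $10^{13}$.

### 3.3. The tradeoff

**THEOREM 3.3** *Let $2\le k\le n/2$ and $h_0=h_0(n,k)$.*

*(a) $h_0\le h_E(n,k)\le\big(1+O(n^{-1/4})\big)h_0+O(\log(h_0+2))$.*

*(b) $h_W(n,k)\ge\big(1-O(\tfrac{\log n}{k})\big)h_0-O(\log(h_0+2))$.*

*(c) If $k\ge\kappa n$ for a fixed $\kappa>0$, then $h_E(n,k)$ and $h_W(n,k)$ both differ from $h_0$ by $O(\log(h_0+2))$.*

*The constants in (a) and (b) are absolute. Those in (c) depend on $\kappa$.*

**Proof:** In Appendix A.4. □

Let $\mathrm{Ent}$ denote the binary entropy function.

**COROLLARY 3.1** *Fix $0<\kappa<1/2$, and let $\alpha>0$ solve*
$$(1+\alpha)\,\mathrm{Ent}\Big(\frac{\kappa}{1+\alpha}\Big)=1.$$
*At order $k=\lfloor\kappa n\rfloor$, both $h_E$ and $h_W$ equal $\alpha n+O(\log n)$.*

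**Proof:** The quantity $\eta$ of Appendix A.4 equals $\alpha n+O(1)$. Apply inequality (7) there. □

## 4. The order reached with few hidden variables

When $h$ is small, each hidden variable changes the attainable order by a large amount. The additive loss in Theorem 3.3 is then too coarse, and we need a construction that wastes no hidden variable.

For real $\tau\ge1$, let $Q(m,\tau)$ be the least $j$ with $D(m,j)\ge2^{m-\tau}$. Let $z_\tau$ be the number that a standard normal variable exceeds with probability $2^{-\tau}$. Then $z_\tau^2\le2\tau\ln2$, and the two sides are asymptotic as $\tau\to\infty$. Tusnády's inequality for binomial quantiles [13, Lemma 4] states that
$$\Big|Q(m,\tau)-\frac m2+\frac{z_\tau\sqrt m}2\Big|\le1+\frac{z_\tau^2}8.\tag{2}$$

### 4.1. A partition of the cube

Split the visible variables as $x=(u,v)$. For each value of $|v|$ near the middle, we partition the values of $u$ by Lemma 2.5(b). The other values of $|v|$ are assigned in long intervals. For fixed $u$, each class then occupies only about a quarter of the values of $|v|$, provided that $v$ is long enough. Its penalty has low degree in $|v|$, and this saving pays for the uncontrolled dependence on $u$.

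**LEMMA 4.1** *Let $h\ge2$ and $n=m+\ell$ with $m$ odd. Put*
$$\rho=\frac{m-1}2,\qquad \sigma=\rho-Q(m,h),\qquad d=Q(m,h)+\Big\lceil\frac\ell2\Big\rceil,\qquad\lambda=\frac\ell4+4\sigma+3.$$
*Then $\{0,1\}^n$ has a partition into $2^h$ sets that are $d$-free. Each has a penalty of order at most $\rho+\lambda$ if $h\ge3$, and at most $m+\lambda$ if $h=2$.*

**Proof:** In Appendix A.5. □

### 4.2. The least order

**THEOREM 4.1** *For $3\le h\le n$, with an absolute implied constant,*
$$k_E(n,h)=\frac n2-\frac{z_h}2\sqrt n+O(h).$$
*For two hidden variables,*
$$\frac n2-\frac{z_2}2\sqrt n-O(1)\le k_E(n,2)\le\frac n2-\frac{z_2}4\sqrt n+O(1).$$

**Proof:** Lemma 2.1 gives $k_E(n,h)\ge Q(n+h,h)$. Since $z_h(\sqrt{n+h}-\sqrt n)=O(h)$, both lower bounds follow from (2).

For the upper bound with $h\ge3$, choose an integer $\ell$ with $n-\ell$ odd and
$$20\sqrt{nh}+12\le\ell\le20\sqrt{nh}+14.$$
If $\ell\ge n$, then $n=O(h)$ and the bound $k_E\le n$ suffices. Otherwise apply Lemma 4.1. By (2),
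$$\sigma\le0.59\sqrt{nh}+0.18h+0.5\le\sqrt{nh}.$$
Thus $\ell/4\ge5\sigma+3$, which gives $\rho+\lambda\le d$. Lemma 2.3(b) and (2) yield
$$k_E(n,h)\le d+h=\frac n2-\frac{z_h}2\sqrt m+O(h).$$
Finally, $z_h(\sqrt n-\sqrt m)\le z_h\ell/\sqrt n=O(h)$.

For $h=2$, take an odd $m=n/4+O(1)$. Then $d=n/2-z_2\sqrt n/4+O(1)$, while $m+\lambda=7n/16+O(\sqrt n)$. So $m+\lambda\le d$ for large $n$, and Lemma 2.3(b) applies again. □

**EXAMPLE 4.1** With three hidden variables the least order is $n/2-(0.575\ldots)\sqrt n+O(1)$. With four it is $n/2-(0.767\ldots)\sqrt n+O(1)$.

**COROLLARY 4.1** *For large $n$ and all $2\le h\le n$, both $k_E(n,h)$ and $k_W(n,h)$ equal $n/2-\Theta(\sqrt{nh})$. If $h\to\infty$ and $h=o(n)$, both equal*
$$\frac n2-(1+o(1))\sqrt{\frac{nh\ln2}2}.$$

**Proof:** Lemma 2.2 gives $k_W(n,h)\ge Q(n+h,\tau)$ with $\tau=h+\log(3h+6)$. Now (2) gives the lower bounds. For a small absolute $\varepsilon>0$ and $h\le\varepsilon n$, the upper bounds follow from Theorem 4.1. For larger $h$, use the fact that $k_E$ is nonincreasing in $h$. □

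## 5. Lowering the order by one

The conversion in [1] lowers the order one step at a time. One might expect a single step to be cheap, since functions of order $k+1$ have few parameters compared with arbitrary functions. Here, however, counting parameters gives the wrong answer. We use the classical fact that the Hilbert function of a finite set increases strictly until it reaches the size of the set.

**THEOREM 5.1** *Let $0\le k<r\le n$ and $2^hD(n,k)<2^n$. Then almost no $r$-order function is represented at order $k$ with $h$ hidden variables.*

**Proof:** Suppose otherwise. Take $\gamma$ from Lemma 2.1, with $U$ the space of $r$-order functions. Let $A$ be any set on which $\gamma$ is constant. On $A$, every monomial of degree $k+1$ agrees with a $k$-order function of $x$ alone.

A monomial of degree $t>k$ has a factor of degree $k+1$, so it agrees on $A$ with a function of order $t-1$. By induction, every function agrees on $A$ with a $k$-order function. Hence $|A|\le D(n,k)$.

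The $2^h$ fibres of $\gamma$ cover the cube, so $2^n\le2^hD(n,k)$. This is a contradiction. □

**COROLLARY 5.1** *Let $3\le h\le n$ and $1\le r\le n$. For almost every $r$-order function, the least order of a representation with $h$ hidden variables is*
$$\min\Big\{r,\ \frac n2-\frac{z_h}2\sqrt n+O(h)\Big\}.$$
*It is exactly $r$ when $r\le Q(n,h)$.*

**Proof:** By Theorem 5.1 this order is at least $\min\{r,Q(n,h)\}$. It is at most $\min\{r,k_E(n,h)\}$. Apply (2) and Theorem 4.1. □

Let $s(n,k)$ be the least number of hidden variables with which every $(k+1)$-order function of $n$ bits is represented at order $k$.

**COROLLARY 5.2** *Let $2\le k\le n/2$.*

*(a) $n\big(1-\mathrm{Ent}(k/n)\big)\le s(n,k)\le n^2/(2k)$. In particular, $s(n,\lfloor\kappa n\rfloor)=\Theta(n)$ for each fixed $0<\kappa<1/2$.*

*(b) If $n/2-k=o(n)$ and $(n/2-k)/\sqrt n\to\infty$, then $s(n,k)=(1-o(1))\,h_E(n,k)$.*

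**Proof:** In Appendix A.6. □

For comparison, $D(n+h,k)\ge D(n,k)+h\binom n{k-1}\ge D(n,k+1)$ as soon as $h\ge n^2/k^2$. So at order $\lfloor\kappa n\rfloor$ a constant number of hidden variables supplies enough weights for one step, although linearly many are needed.

## 6. Summary and conclusions

For arbitrary real functions, the tradeoff between order and hidden variables raised in [1] is governed asymptotically by the number of weights. The same is true for WFFs at orders much larger than $\log n$. For example, any fixed fraction of the order $n$ is reached with $O(n)$ hidden variables, and Corollary 3.1 gives the best constant.

For a fixed number $h\ge3$ of hidden variables there is a threshold order, located here up to an additive constant. Every function can be brought down to it. Almost no function below it can be represented at any lower order than its own.

These results concern global minima and the number of units. The networks may have exponentially many weights, and we make no claim about weight sizes or local minima.

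Three points are not settled here: the coefficient of $\sqrt n$ in $k_E(n,2)$, which we locate within a factor of two; the corresponding coefficient for WFFs with fixed $h\ge2$; and the asymptotics for WFFs at orders $O(\log n)$.

## A. Proofs

### A.1. Proof of lemma: counting the WFFs that can be described

Put $N=n+h$ and $D=D(N,k)$. We may assume $D<2^n$. For $p\in\{0,1\}^N$, let $e(p)\in\{0,1\}^D$ list the values of the monomials of degree at most $k$.

Let $G$ be the set of minimizers of a $k$-order $E$, and put $P=E-\min E$. Choose $B\subseteq G$ so that $e(B)$ is a basis of the span of $e(G)$. Since $P(p)$ is linear in $e(p)$,
$$G=\{p: e(p)\in\operatorname{span}e(B)\}.$$
So $B$ determines $G$, and $1\le|B|\le D$. The hypothesis requires at least $2^{2^n}-1$ different sets $G$. Therefore
$$2^{2^n}\le\sum_{i\le D}\binom{2^N}i\le\Big(\frac{4\cdot2^N}D\Big)^D.$$
Writing $D=2^{n-\tau}$, we get $2^\tau\le h+\tau+2$. Since $\tau\le\frac23\,2^\tau$, it follows that $2^\tau\le3(h+2)$.

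For the other bound we use the idea of Chow parameters [14]: the vector $\sum_{p\in B}e(p)$ already determines $G$. Indeed, if $G'$ with basis $B'$ has the same vector, then
$$\sum_{p\in B'}P(p)=\sum_{p\in B}P(p)=0.$$
As $P\ge0$, this gives $B'\subseteq G$ and hence $G'\subseteq G$. By symmetry, $G'=G$.

The vector is a nonzero member of $\{0,\dots,D\}^D$. So $2^{2^n}\le(D+1)^D\le2^{nD}$. □

### A.2. Proof of lemma: the rank of a subset of a ball

By complementing variables, centre the ball at zero. We may assume $j\ge0$. Order the subsets $T\subseteq\{1,\dots,m\}$ by size and then lexicographically. Call $T$ *standard* if $x^T=\prod_{i\in T}x_i$ is not, on $B$, a linear combination of earlier monomials.

There are $r_j(B)$ standard sets of size at most $j$, and $|B|$ in total. None has size greater than $\rho$, since such monomials vanish on $B$.

If $S$ precedes $T$ and $i\notin T$, then $S\cup\{i\}$ precedes $T\cup\{i\}$. Multiplying a relation by $x_i$ thus shows that supersets of nonstandard sets are nonstandard.

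Let $p_i$ be the fraction of $i$-sets that are standard. Double counting inclusions between consecutive sizes gives $p_0\ge p_1\ge\cdots$. With weights $\binom mi$, the average of $p_i$ over $i\le j$ is therefore at least its average over $i\le\rho$. These averages are $r_j(B)/D(m,j)$ and $|B|/D(m,\rho)$. □

### A.3. Estimates for the number of weights

For positive reals $N,k$, put
$$\Psi(N,k)=N\cdot\mathrm{Ent}\big(\min\{k/N,\,1/2\}\big).$$
This function is homogeneous of degree one and increasing in $N$. Hence $\Psi(N,\theta k)\ge\Psi(\theta N,\theta k)=\theta\Psi(N,k)$ for $0<\theta\le1$. For $N\ge2k$,
$$\frac kN\le\frac{\partial\Psi}{\partial N}=\log\frac N{N-k}\le1.\tag{3}$$

**LEMMA A.1** *For positive integers $N,k$, put $\Psi=\Psi(N,k)$ and $L=N-\Psi$. Then*
$$\Psi-5-\tfrac12\log\big(\min\{k,L\}+1\big)\le\log D(N,k)\le\Psi.\tag{4}$$

**Proof:** If $k\ge N/2$, then $2^{N-1}\le D(N,k)\le2^N$ and we are done. Otherwise the standard estimates [15, Chapter 10] give
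$$2^\Psi/\sqrt{8k}\le\binom Nk\le D(N,k)\le2^\Psi.$$
It remains to show $D(N,k)\ge2^\Psi/(32\sqrt{L+1})$.

Put $a=N/2-k$. Pinsker's inequality gives $L\ge2a^2/N$. If $k<N/4$, then $L>k/2$ and the standard estimate suffices.

If $k\ge N/4$, put $t=\lfloor\frac18\sqrt{N/(L+1)}\rfloor\le k$. For $0\le i<t$,
$$\binom N{k-i-1}\Big/\binom N{k-i}\ge1-\frac{4(a+t)}N.$$
Also $4t(a+t)/N\le\frac1{2\sqrt2}+\frac1{16}<\frac12$. So each of the top $t+1$ terms of $D(N,k)$ is at least $\frac12\binom Nk\ge2^\Psi/(4\sqrt N)$. Summing them proves the claim. □

### A.4. Proof of theorem: the tradeoff follows the parameter count

We may assume that $n$ is large. Let $N_1\ge n$ be the real solution of $\Psi(N_1,k)=n$, and put $\eta=N_1-n$. By (4) and Lemma 2.1,
$$\eta\le h_0\le h_E.$$
Integrating (3) gives
$$N_1\le ne^{n/k},\qquad \eta\ge n-\Psi(n,k).\tag{5}$$
In particular, $\eta\ge n/6$ when $k\le n/4$.

*Choice of blocks.* Suppose $k\ge n^{3/4}$. Put
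$$b=\Big\lceil\frac n{k-1}\Big\rceil\le\frac{3n}k,\qquad m=\Big\lceil\frac nb\Big\rceil,\qquad j=\Big\lfloor\frac kb\Big\rfloor,\qquad\theta=\frac{bj}k.$$
Then $1\le j\le m\le k-1$ and $1\ge\theta\ge1-b/k\ge1/2$.

For $0\le t\le N_1$, put $M=\lceil(N_1+t)/b\rceil$ and $g=M-m$. Then $g\ge0$ and $bg\le\eta+t+b$. By homogeneity and (3),
$$\Psi(M,j)\ge\frac\theta b\,\Psi(N_1+t,k)\ge\frac\theta b\Big(n+\frac{kt}{2N_1}\Big)\ge m-1-\frac nk+\frac{kt}{4bN_1}.$$
Suppose that
$$\frac{kt}{4bN_1}\ge6+\frac nk+\frac12\log\min\{k+1,\ \eta+t+2\}.\tag{6}$$
Then $\Psi(M,j)\ge m$, so $M-\Psi(M,j)\le g\le\eta+t+1$. Now (4) and (6) give $D(M,j)\ge2^m$. By Theorem 3.2, $h_E\le\eta+t+b$.

*Part (c).* When $k\ge\kappa n$, the numbers $b$, $n/k$ and $N_1/k$ are bounded. So (6) holds for $t=C\log(\eta+2)$ with $C=C(\kappa)$ large enough.

For the lower bound, suppose $h_W<\eta$. Lemma 2.2, (4) and (3) give
$$\frac k{N_1}(\eta-h_W)\le n-\Psi(n+h_W,k)\le\log(3\eta+6).$$
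Altogether,
$$\eta-O(\log(\eta+2))\le h_W\le h_E\le\eta+O(\log(\eta+2)).\tag{7}$$
Since $\eta\le h_0\le h_E$, this proves (c). It also proves (a) and (b) for $k\ge n/4$. From now on let $k\le n/4$, so that $N_1\le n+h_0\le7h_0$.

*Part (a).* If $k\ge n^{3/4}$, then (6) holds with
$$t=\frac{4bN_1}k\Big(6+\frac nk+\log n\Big)=O(n^{-1/4}N_1).$$
Hence $h_E\le\eta+t+b\le(1+O(n^{-1/4}))h_0$.

If $k<n^{3/4}$, the bound $D(N,k)\le(N+1)^k$ gives $h_0\ge2^{n^{1/4}}-n-1$. The additive term of Theorem 3.1 is then $O(n^{-1/4}h_0)$.

*Part (b).* Put $N=n+h_0-1$. Since $D(N,k)<2^n$, inequality (4) gives $\Psi(N,k)\le n+O(\log n)$. Lemma 2.2 gives $\Psi(n+h_W,k)\ge n-\log n$. By (3),
$$h_0-1-h_W\le O\Big(\frac{N\log n}k\Big)=O\Big(\frac{h_0\log n}k\Big).\qquad\square$$

### A.5. Proof of lemma: partitioning the cube into free sets with low order penalties

Write $x=(u,v)$ with $u\in\{0,1\}^m$ and $v\in\{0,1\}^\ell$. The $u$-cube is the disjoint union of two balls of radius $\rho$, namely $B_0=\{|u|\le\rho\}$ and $B_1=\{|u|>\rho\}$. Put $q=Q(m,h)$. Since $D(m,\rho)=2^{m-1}$, we have $q\le\rho$ and $\sigma\ge0$.

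A *colour* is a triple $(\epsilon,a,i)$ with $\epsilon\in\{-,+\}$, $a\in\{0,1\}$ and $1\le i\le2^{h-2}$. The colour of $(u,v)$ will depend only on $u$ and the *layer* $w=|v|$. Define the budgets
$$j_-(w)=d-w,\qquad j_+(w)=d-(\ell-w).$$
We shall arrange the following property.

(∗) In every layer $w$, the values of $u$ with colour $(\epsilon,a,i)$ form a $j_\epsilon(w)$-free set.

Call $w$ *low* if $j_-(w)\ge\rho$, *high* if it is not low and $j_+(w)\ge\rho$, and *central* otherwise. The central layers satisfy $\lceil\ell/2\rceil-\sigma<w<\lfloor\ell/2\rfloor+\sigma$, so there are at most $2\sigma$ of them. The low layers form an interval of at most $\lceil\ell/2\rceil+1$ integers. Cut it into two possibly empty intervals, each of at most $\ell/4+2$ integers. Do the same for the high layers.

*Colouring the low and high layers.*

- If $h\ge3$, give $B_a$ the colour $(-,a,1)$ on the first low interval and $(-,a,2)$ on the second.
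- If $h=2$, give $B_a$ the colour $(-,a,1)$ on the first low interval and $(-,1-a,1)$ on the second.

Treat the high intervals in the same way, with $+$ in place of $-$. Each $B_a$ is $\rho$-free, so (∗) holds in these layers.

*Colouring the central layers.* Here both budgets are below $\rho$, and their sum is $2d-\ell\ge2q$. On the integers $j\le\rho$, the sequence $D(m,j)$ is nondecreasing and convex. Therefore
$$2^{h-2}\big(D(m,j_-(w))+D(m,j_+(w))\big)\ge2^{h-1}D(m,q)\ge2^{m-1}=D(m,\rho).$$
By Lemma 2.5(b), the ball $B_a$ can be shared among the $2^{h-1}$ colours with second entry $a$ so that (∗) holds.

*Each class is $d$-free.* Take a class with $\epsilon=-$. Write it as $\{(u,v):u\in U(|v|)\}$, and let $f$ be any function on it. We construct
$$p(u,v)=\sum_{T\subseteq\{1,\dots,\ell\}}v^Tg_T(u)$$
by choosing the $g_T$ in order of increasing $|T|$.

When $v$ is the indicator of $T$, only the terms indexed by subsets of $T$ contribute. By (∗) we can choose $g_T$, of order at most $d-|T|$, so that $p=f$ at this $v$ for all $u\in U(|T|)$. If $U(|T|)$ is empty, take $g_T=0$. Later choices do not change these values, and $p$ has order at most $d$.

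For $\epsilon=+$, complement the variables $v$ and argue in the same way.

*The penalties.* Fix a class, and let $W(u)$ be the set of layers in which $u$ has its colour. By construction, $W(u)$ consists of some central layers and at most one of the four intervals. Call that interval $I$, with $I$ empty if there is none. Define
$$\pi_u(w)=\prod_{t\in I}(w-t)\prod_{\substack{t\in W(u)\\ t\ \text{central}}}(w-t)^2,$$
repeating one factor of the first product if $|I|$ is odd.

At an integer outside $I$, the first product has an even number of nonzero factors, all of the same sign. So $\pi_u$ is nonnegative on the integers and vanishes exactly on $W(u)$. Its degree is at most $\ell/4+3+4\sigma=\lambda$. Write
$$\pi_u(w)=\sum_{r\le\lambda}c_r(u)\,w^r.$$

Every function $c_r(u)$ has order at most $m$. So $\pi_u(|v|)$ is a penalty of order at most $m+\lambda$. This settles the case $h=2$.

If $h\ge3$, the class lies inside $B_a\times\{0,1\}^\ell$ for a single $a$. By symmetry let $a=0$. Choose $\tilde c_r$ of order at most $\rho$ that agrees with $c_r$ on $B_0$, and put
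$$P(u,v)=\sum_{r\le\lambda}\tilde c_r(u)\,|v|^r+\Lambda\binom{|u|}{\rho+1}.$$
For $u\in B_0$ this equals $\pi_u(|v|)$. For $u\notin B_0$ it is positive once $\Lambda$ is large. So $P$ is a penalty for the class, and its order is at most $\rho+\lambda$. □

### A.6. Proof of corollary: the cost of one step

(a) Theorem 5.1 and (4) give
$$s(n,k)\ge n-\log D(n,k)\ge n-\Psi(n,k),$$
which is the lower bound.

The upper bound extends the construction of [4] for $k=2$. Divide the variables into $k$ groups of size at most $\lceil n/k\rceil$. For each pair inside a group, add a hidden variable and tie it to the product of the pair by a large multiple of (1). This uses at most $n(\lceil n/k\rceil-1)/2\le n^2/(2k)$ variables. Every monomial of degree $k+1$ contains such a pair, and substitution lowers its degree to $k$.

(b) With $\eta$ and $N_1$ as in Appendix A.4, (3) gives
$$n-\Psi(n,k)=\int_n^{N_1}\log\frac N{N-k}\,dN.$$
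The left side is $o(n)$. By (3) and (5), the integrand is bounded below by a positive constant. Hence $\eta=o(n)$, and so the integrand is $1-o(1)$ throughout. It follows that $s(n,k)\ge(1-o(1))\eta$.

By (5) and Pinsker's inequality, $\eta\ge2(n/2-k)^2/n\to\infty$. So (7) gives $s(n,k)\le h_E(n,k)\le(1+o(1))\eta$. □
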